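# A reordered splitting scheme for variational inequalities with superquadratic Hamiltonians and Borel obstacles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a splitting scheme for semilinear variational inequalities with a convex and coercive Hamiltonian. It differs from a scheme of Huang in that the obstacle, minimised over each time step, is imposed between the diffusion step and the Hopf–Lax step. Let the coefficients be bounded, Lipschitz in space, $\frac12$-Hölder in time and possibly degenerate, and let the Hamiltonian grow at least like a convex function $h(|p|)$ with $\int^\infty r\,dr/h(r)<\infty$. We prove an error bound, uniform in space and averaged in time, that holds for all bounded Borel obstacles and terminal data and depends on them only through their sup norms. For growth $|p|^m$ with $m>2$, the order is $(m-2)/(2m-2)$. For Brownian noise and radial Hamiltonians, the integral condition is necessary for such uniform convergence and the rate is optimal.

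We also treat power Hamiltonians with Brownian noise in dimension at least two. For $m=2$ the scheme converges pointwise for every bounded, time-independent, lower semicontinuous obstacle above a bounded continuous terminal datum. For $m<2$ it can converge to a wrong limit. On such obstacles, the original order of the steps can give a wrong limit for every $m$.

## 1 Introduction

Huang [11], building on Huang, Liang and Zariphopoulou [12], introduced a splitting scheme for the variational inequality

$$
\begin{aligned}
\max\Big\{-\partial_tu-\tfrac12\operatorname{tr}(\sigma\sigma^T\partial_{xx}u)-b\cdot\partial_xu+H(t,x,\partial_xu),\ u-f\Big\}&=0&&\text{in }Q_T,\\
u(T,\cdot)&=U&&\text{in }\mathbb R^n,
\end{aligned}\tag{1.1}
$$

where $Q_T=[0,T)\times\mathbb R^n$ and $H$ is convex and coercive in the gradient. A time step of length $\Delta$ consists of a diffusion step $\mathbf D_k$, a Hopf–Lax step $\mathbf H_k$, and a minimum with the obstacle:

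$$u^\Delta_k=\min\{f(t_k,\cdot),\ \mathbf H_k\mathbf D_ku^\Delta_{k+1}\},\qquad u_N^\Delta=U.\tag{1.2}$$

For Lipschitz data, Huang proved $-C\Delta^{1/10}\le u-u^\Delta\le C\Delta^{1/4}$.

Three operations can be arranged in two cyclic orders. We ask whether the choice matters, and whether the right choice lets the coercivity of $H$ take the place of all regularity of the obstacle. The other order is

$$w_k=\mathbf H_k\min\{f_k,\ \mathbf D_kw_{k+1}\},\qquad w_N=U,\tag{1.3}$$

where $f_k$ is the smallest stopping cost over the $k$-th time step. In (1.2) the controller moves, is displaced by the noise, and only then may stop. In (1.3) she may stop at the point she has just chosen. This matters for obstacles such as those of minimal time problems, where stopping is cheap only on a thin target.

Suppose that $H(t,x,p)\ge h(|p|)-M$ with $h$ convex, and let $\ell$ be the conjugate of $h$. The answer is governed by

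$$\Phi(\Delta)=\int_0^\Delta\ell(s^{-1/2})\,ds .$$

This quantity is finite exactly when the classical Bernstein–Nagumo growth condition fails, that is, when

$$\int_1^\infty\frac{r\,dr}{1+h(r)}<\infty.\tag{1.4}$$

Under (1.4) and the assumptions of [11] on $\sigma$, $b$ and $H$, we prove that

$$\sup_x\ \Delta\sum_{k<N}|u(t_k,x)-w_k(x)|\le C\,\Phi(\Delta)$$

for **all bounded Borel** $f$ and $U$ (Theorem 3.5). Here $u$ is the value function associated with (1.1), and $C$ depends on $f$ and $U$ only through their sup norms. The bound holds in the maximum norm if $f$ satisfies a one-sided Hölder condition in time and $U$ is Lipschitz and compatible with $f$ (Theorem 3.6). No regularity of $f$ in space is needed. For $h(r)=r^m/m$ the order is $(m-2)/(2m-2)$. When $m>3$, this exceeds both of the orders obtained in [11] for Lipschitz obstacles.

We then show that these results are sharp for Brownian noise. If $H=h(|p|)$, the worst-case error is comparable to $\min\{1,\Phi(\Delta)\}$, for every $h$ and in every dimension (Theorem 4.1). For $H=|p|^m/m-1$ and $n\ge2$, we also consider time-independent lower semicontinuous obstacles $f\ge U=0$. Theorems 3.6 and 4.2 give the following picture.

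| Growth | Scheme (1.2) | Scheme (1.3) |
|---|---|---|
| $m>2$ | wrong limit for some $f$ | converges uniformly in $f$, with exact order $\frac{m-2}{2m-2}$ |
| $m=2$ | wrong limit for some $f$ | converges pointwise for every $f$, but not uniformly in $f$ |
| $1<m<2$ | wrong limit for some $f$ | wrong limit for some $f$ |

The obstacles in the middle column are discontinuous, so there is no conflict with [11].

Error bounds for monotone schemes usually come from the methods of Krylov [15] and Barles and Jakobsen [1]; see [13] for obstacle problems. Later results include the order $1/4$ for piecewise constant controls [14] and the rates for Chernoff approximations in [3]. For the splitting of viscous Hamilton–Jacobi equations without obstacle, [2] obtains the orders $1/5$ for Lipschitz data and $1/3$ for semiconcave data. All these bounds require a modulus of continuity of the data. Irregular rewards are treated in [10, 16] at the level of the continuous-time problem.

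It is well known that superquadratic Hamiltonians force solutions to be Hölder continuous [5, 6, 7]. Our use of Brownian bridges comes from Cannarsa and Cardaliaguet [5]; see also [7, 18]. The closest error estimate we know is the vanishing viscosity bound of Calderon, Chen, Chen, Park and Qi [4] for $H=|p|^m/m$, $m>2$. Its constant does not depend on the Lipschitz norm of the initial datum, but it involves neither an obstacle nor a discretisation. Regularity of $u$ alone cannot give our result, since (1.2) aims at the same function and misses it.

Our proof lets the continuous and the discrete controller imitate each other with a head start of two time steps. The imitator uses the spare time to reach the *exact* point at which the other one stopped, so two different values of the obstacle are never compared. The effect of the head start disappears when the errors are summed over time.

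Section 2 defines the solution and the scheme. Section 3 proves the error bounds. Section 4 treats optimality and thin obstacles, and Section 5 concludes. Three technical lemmas are proved in the appendix.

## 2 The approximation scheme for (1.1)

**Assumption 2.1.** The following hold for some $M\ge1$.

(i) The $n\times d$ matrix $\sigma$ and the vector $b$ are bounded by $M$. For $\varphi=\sigma$, $\varphi=b$ and $\varphi=H(\cdot,\cdot,p)$ with any $p$,

$$|\varphi(t,x)-\varphi(s,y)|\le M\big(|t-s|^{1/2}+|x-y|\big).\tag{2.1}$$

(ii) $H$ is convex in $p$, and $h(|p|)-M\le H(t,x,p)\le H^*(p)$. Here $H^*$ is locally bounded, and $h:[0,\infty)\to[0,\infty)$ is convex with $h(0)=0$ and $h(r)/r\to\infty$.

(iii) $f$ and $U$ are Borel and bounded by $M$.

Parts (i) and (ii) are the conditions of [11], with a name given to the lower bound of $H$. We write $C$ for constants that depend only on $n,d,T,M,h$ and $H^*$. We extend $\sigma,b,H$ to all times, and $f$ to negative times, by freezing them at the ends of the time interval. The stopping cost is

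$$F(t,x)=f(t,x)\quad(t<T),\qquad F(T,x)=U(x).$$

Let $L(t,x,q)=\sup_p\{p\cdot q-H(t,x,p)\}$ and $\ell(z)=\sup_{r\ge0}\{rz-h(r)\}$ for $z\ge 0$. The function $\ell$ is finite, convex, nondecreasing and superlinear, with $\ell(0)=0$. The function $L$ is continuous, convex in $q$, and satisfies (2.1) for each $q$. Moreover,

$$M|q|-C\le L(t,x,q)\le\ell(|q|)+M.\tag{2.2}$$

The next lemma is proved in the appendix.

**Lemma 2.2.** *The function $\Phi$ is finite if and only if (1.4) holds. For $s>0$, $0<\varepsilon\le1$ and $\lambda\ge0$,*

$$\Phi(\varepsilon^2s)\ge\varepsilon\,\Phi(s),\qquad s\,\ell(\lambda s^{-1/2})\le\int_0^s\ell(\lambda r^{-1/2})\,dr\le(1+\lambda^2)\Phi(s).\tag{2.3}$$

*In particular, $\Phi(4s)\le2\Phi(s)$, and $\sqrt s\le C\Phi(s)$ for $s\le T$.*

### 2.1 The solution

A *strategy* at $(t,x)\in[-T,T]\times\mathbb R^n$ consists of:

- a filtered probability space with a $d$-dimensional Brownian motion $W$;
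- a stopping time $\tau\in[t,T]$;
- a progressively measurable, pathwise integrable control $q$ that vanishes after $\tau$.

Its state and cost are

$$dX_s=(b(s,X_s)-q_s)\,ds+\sigma(s,X_s)\,dW_s,\quad X_t=x,\qquad J=\mathbb E\Big[\int_t^\tau L(s,X_s,q_s)\,ds+F(\tau,X_\tau)\Big].$$

By the solution of (1.1) we mean the value function $u(t,x)=\inf J$. For the Lipschitz data of [11], this is the usual control representation of the unique viscosity solution; see [11, Proposition 2.2 and Appendix A].

We call a strategy *nearly optimal* if its cost exceeds the infimum by at most a tolerance in $(0,1]$, which is sent to zero at the end of the argument. By (2.2) we have $|u|\le C$, and nearly optimal strategies satisfy

$$\mathbb E\int_t^\tau\big(|q_s|+|L(s,X_s,q_s)|\big)\,ds\le C.\tag{2.4}$$

### 2.2 The backward operators and the scheme

Let $N\ge2$, $\Delta=T/N$ and $t_k=k\Delta$. With $\zeta\sim\mathcal N(0,\Delta I_d)$, set

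$$\mathbf D_k\phi(y)=\mathbb E\,\phi\big(y+b(t_k,y)\Delta+\sigma(t_k,y)\zeta\big),\qquad \mathbf H_k\phi(x)=\inf_y\Big\{\Delta L\Big(t_k,x,\frac{x-y}\Delta\Big)+\phi(y)\Big\}.$$

The backward operator of [11, 12] is $\mathbf H_k\mathbf D_k$. Our scheme is (1.3) with

$$f_k(x)=\inf_{t_k\le s\le t_{k+1}}F(s,x).$$

If $f$ does not depend on time, then $f_k=f$ for $k\le N-2$ and $f_{N-1}=\min\{f,U\}$.

A *discrete strategy* at $(k,x)$ consists of:

- a filtration $(\mathcal G_j)$ and vectors $\zeta_j\sim\mathcal N(0,\Delta I_d)$, each $\mathcal G_{j+1}$-measurable and independent of $\mathcal G_j$;
- a stopping time $\nu\in\{k,\dots,N\}$ and a $\mathcal G_\nu$-measurable time $\theta\in[t_\nu,t_{\nu+1}\wedge T]$;
- adapted controls $a_j$, with $a_j=0$ if $j>\nu$ or $j=N$.

Its states and cost are

$$\xi_k=x,\qquad\eta_j=\xi_j-\Delta a_j,\qquad\xi_{j+1}=\eta_j+b(t_j,\eta_j)\Delta+\sigma(t_j,\eta_j)\zeta_j,\tag{2.5}$$

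$$J^\Delta=\mathbb E\Big[\sum_{j=k}^{\nu\wedge(N-1)}\Delta L(t_j,\xi_j,a_j)+F(\theta,\eta_\nu)\Big].$$

**Proposition 2.3.** *Under Assumption 2.1, $|w_k|\le C$, and $w_k$ is continuous for $k<N$. Moreover $w_k(x)=\inf J^\Delta$. Nearly optimal discrete strategies can be chosen in feedback form, and they satisfy $\mathbb E\sum_j\Delta|a_j|\le C$.*

*Proof.* Let $\phi$ be any bounded function. By (2.2), the infimum in $\mathbf H_k\phi(x)$ can be restricted to a ball of fixed radius about $x$. Thus $\mathbf H_k\phi$ is locally the infimum of an equicontinuous family, and is continuous.

An $\varepsilon$-minimiser $y$ at $x$ is a $2\varepsilon$-minimiser at nearby points. Hence there are Borel selections of approximate minimisers that take countably many values. At each of these values we decide whether to stop, and choose $\theta$ to nearly attain $f_k$. Backward induction now gives the representation, and the bounds follow from (2.2). ∎

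## 3 Convergence rate of the approximation scheme

We need two tools. The first is the bridge construction of [5], adapted to a general function $\ell$.

**Lemma 3.1.** *Let Assumption 2.1 and (1.4) hold, and let $0<s\le T$. Let $\rho$ be a bounded stopping time, and let $z$ and $\theta$ be $\mathcal F_\rho$-measurable with $s\le\theta-\rho\le2s$. Then the control can be chosen on $[\rho,\theta)$ so that $X_\theta=z$ almost surely and*

$$\mathbb E\Big[\int_\rho^\theta L(r,X_r,q_r)\,dr\,\Big|\,\mathcal F_\rho\Big]\le C\Big(1+\frac{|X_\rho-z|^2}{s}\Big)\Phi(s).$$

*Proof.* Condition on $\mathcal F_\rho$ and shift time so that $\rho=0$. Use the feedback $q_r=(X_r-z)/(\theta-r)$, for which the state equation is well posed on $[0,\theta)$. Itô's formula gives

$$dq_r=\frac{b\,dr+\sigma\,dW_r}{\theta-r}.$$

The drift part of $q_r-q_0$ is at most $M\log\frac\theta{\theta-r}\le C(\theta-r)^{-1/2}$. The martingale part has quadratic variation at most $C/(\theta-r)$. Hence $G_r=\sqrt{\theta-r}\,|q_r-q_0|$ satisfies $\mathbb EG_r^4\le C$.

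All the $G_r$ are therefore stochastically dominated by one random variable $G$ with $\mathbb P(G>g)=\min\{1,Cg^{-4}\}$, and $\mathbb EG^2\le C$. With $\lambda=|X_0-z|/\sqrt\theta$ we have $|q_r|\le(\lambda+G_r)(\theta-r)^{-1/2}$. By Fubini's theorem and (2.3),

$$\mathbb E\int_0^\theta\ell(|q_r|)\,dr\le\mathbb E\int_0^\theta\ell\big((\lambda+G)v^{-1/2}\big)\,dv\le C(1+\lambda^2)\Phi(\theta).$$

Together with (2.2), this is the stated bound. Finally, $q$ is integrable, so $X$ extends continuously to $\theta$, and $\mathbb E|X_r-z|=(\theta-r)\mathbb E|q_r|\to0$. ∎

Steering from $x$ back to $x$, and then following a nearly optimal strategy, gives

$$u(t,x)\le u(t+s,x)+C\Phi(s)\qquad(0<s\le T,\ \ -T\le t\le T-s).\tag{3.1}$$

The second tool compares the two dynamics. Fix $k<N$, $x\in\mathbb R^n$ and $\delta\in\{-2\Delta,2\Delta\}$, and put $s_j=t_j+\delta$ and $I_j=[s_j,s_{j+1})$. Let $X$ start from $(s_k,x)$ with a control $q$. Let $(\xi,\eta)$ solve (2.5) with $\mathcal G_j=\mathcal F_{s_j}$, $\zeta_j=W_{s_{j+1}}-W_{s_j}$ and adapted controls $a_j$. Define

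$$Z_s=\int_{s_k}^s\big(b(r,X_r)\,dr+\sigma(r,X_r)\,dW_r\big),$$

and define $\bar Z$ in the same way, with the coefficients frozen at $(t_j,\eta_j)$ on $I_j$. Then

$$X_s=x-\int_{s_k}^sq_r\,dr+Z_s,\qquad\eta_j=x-\Delta\sum_{i=k}^ja_i+\bar Z_{s_j}.\tag{3.2}$$

Between two stopping times at most $2\Delta$ apart, the increments of $Z$ and $\bar Z$ have second moments at most $C\Delta$.

**Lemma 3.2.** *Let Assumption 2.1 hold and let $\mathbb E\int_{s_k}^{s_N}|q|\le C$. Suppose that one of the following holds:*

*(a) $\Delta a_j=\int_{I_j}q$ for $k\le j<N$;*

*(b) $a_k=0$ and $\Delta a_j=\int_{I_{j-1}}q$ for $k<j<N$.*

*Then*

$$\mathbb E\sup_{s\le s_N}|Z_s-\bar Z_s|^2\le C\Delta,\qquad\mathbb E\sum_{j=k}^{N-1}\int_{I_j}\big(|X_s-\xi_j|+|X_s-\xi_{j+1}|\big)\,ds\le C\sqrt\Delta.$$

The proof is in the appendix. It is important that only a first moment of the control is required, because rough obstacles call for unbounded controls.

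### 3.1 Upper bound for the approximation error

**Proposition 3.3.** *Let Assumption 2.1 and (1.4) hold. For $0\le k<N$ and $x\in\mathbb R^n$,*

$$u(t_k-2\Delta,x)-w_k(x)\le C\Phi(\Delta).$$

*Proof.* Take $\delta=-2\Delta$ and a nearly optimal feedback strategy $(a,\nu,\theta)$ at $(k,x)$, driven by the increments of $W$. Put $q=a_j$ on $I_j$. This control is adapted, and we are in case (a) of Lemma 3.2.

Follow it up to the stopping time $\rho=s_{(\nu+1)\wedge N}$. By (2.1) for $L$ and Lemma 3.2,

$$\mathbb E\int_{s_k}^\rho L(s,X_s,q_s)\,ds\le\mathbb E\sum_{j=k}^{\nu\wedge(N-1)}\Delta L(t_j,\xi_j,a_j)+C\sqrt\Delta.$$

By (3.2), $X_\rho-\eta_\nu=Z_\rho-\bar Z_{s_\nu}$. Hence $\mathbb E|X_\rho-\eta_\nu|^2\le C\Delta$.

The pair $(\theta,\eta_\nu)$ is known at time $\rho$. If $\nu<N$, then $\rho=t_\nu-\Delta$. If $\nu=N$, then $\rho=T-2\Delta$ and $\theta=T$. In both cases $\Delta\le\theta-\rho\le2\Delta$. By Lemma 3.1, we can continue so that $X_\theta=\eta_\nu$, at expected cost at most $C\Phi(\Delta)$.

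We stop at $\theta$ and pay exactly $F(\theta,\eta_\nu)$. The total cost is at most $J^\Delta+C\Phi(\Delta)$. ∎

### 3.2 Lower bound for the approximation error

The order of the steps in (1.3) is used in the next proof.

**Proposition 3.4.** *Let Assumption 2.1 and (1.4) hold. For $0\le k\le N-2$ and $x\in\mathbb R^n$,*

$$u(t_k+2\Delta,x)-w_k(x)\ge-C\Phi(\Delta).$$

*Proof.* Take $\delta=2\Delta$ and a nearly optimal strategy $(q,\tau)$ at $(s_k,x)$. Define $a_j$ as in case (b) of Lemma 3.2. These controls are adapted. Let

$$\mu=\min\{j\ge k:s_j\ge\tau\},\qquad\nu=\mu+1.$$

Then $\nu\le N-1$, $\tau\in[t_\nu,t_{\nu+1}]$ and $\tau\le s_\nu\le\tau+2\Delta$. Since $q$ vanishes after $\tau$, we have $a_j=0$ for $j\ge\nu$, and (3.2) gives $\xi_\nu-X_\tau=\bar Z_{s_\nu}-Z_\tau$. Thus $\mathbb E|\xi_\nu-X_\tau|^2\le C\Delta$.

Now replace $a_\nu$ by $(\xi_\nu-X_\tau)/\Delta$ and set $\theta=\tau$. Both are $\mathcal G_\nu$-measurable, and $\xi_k,\dots,\xi_\nu$ are unchanged. The resulting discrete strategy has $\eta_\nu=X_\tau$, so it pays exactly $F(\tau,X_\tau)$. By (2.2) and (2.3), its last move costs

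$$\mathbb E\,\Delta L(t_\nu,\xi_\nu,a_\nu)\le M\Delta+\Big(1+\frac{\mathbb E|\xi_\nu-X_\tau|^2}\Delta\Big)\Phi(\Delta)\le C\Phi(\Delta).$$

For the earlier moves we use Jensen's inequality, then (2.1) and Lemma 3.2, and the fact that $q=0$ on $(\tau,s_\mu)$:

$$
\begin{aligned}
\mathbb E\sum_{j=k}^\mu\Delta L(t_j,\xi_j,a_j)&\le M\Delta+\mathbb E\sum_{j=k}^{\mu-1}\int_{I_j}L(t_{j+1},\xi_{j+1},q_s)\,ds\\
&\le\mathbb E\int_{s_k}^\tau L(s,X_s,q_s)\,ds+C\sqrt\Delta.
\end{aligned}
$$

Hence $J^\Delta\le J+C\Phi(\Delta)$, and Proposition 2.3 completes the proof. ∎

### 3.3 The convergence rate

**Theorem 3.5.** *Let Assumption 2.1 and (1.4) hold. Then*

$$\sup_{x\in\mathbb R^n}\ \Delta\sum_{k=0}^{N-1}|u(t_k,x)-w_k(x)|\le C\Phi(\Delta).\tag{3.3}$$

*Proof.* Let $0\le k\le N-2$. By (3.1) and Propositions 3.3 and 3.4, both $u(t_k,x)$ and $w_k(x)$ are at least $u(t_{k-2},x)-C\Phi(\Delta)$ and at most $u(t_{k+2},x)+C\Phi(\Delta)$. Therefore

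$$|u(t_k,x)-w_k(x)|\le u(t_{k+2},x)-u(t_{k-2},x)+C\Phi(\Delta).\tag{3.4}$$

The differences on the right telescope when summed over $k$. Since $u$ and $w$ are bounded, the left side of (3.3) is at most $C\Delta+CT\Phi(\Delta)$. ∎

For $h(r)=r^m/m$ with $m>2$, $\Phi(\Delta)$ is a constant multiple of $\Delta^{(m-2)/(2m-2)}$. If $h(r)$ is comparable to $r^2(\log r)^\gamma$ at infinity, then (1.4) means $\gamma>1$, and $\Phi(\Delta)$ is comparable to $(\log1/\Delta)^{1-\gamma}$ as $\Delta\to0$.

For bounds at each fixed time we assume

$$f(t',x)\le f(t,x)+M\sqrt{t'-t}\qquad(t\le t'<T).\tag{3.5}$$

This holds for every obstacle that is independent of time or nonincreasing in time.

**Theorem 3.6.** *Let Assumption 2.1, (1.4) and (3.5) hold, and let $0\le k<N$.*

*(i) If $U$ is $M$-Lipschitz and $U\le f(t,\cdot)+M\sqrt{T-t}$ for all $t<T$, then*

$$\sup_x|u(t_k,x)-w_k(x)|\le C\Phi(\Delta).$$

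*(ii) If $L(t,x,2q)\le M(1+|L(t,x,q)|)$ everywhere, then, with no further condition on $U$,*

$$\sup_x|u(t_k,x)-w_k(x)|\le C\Big(\Phi(\Delta)+\frac\Delta{T-t_k}\Big).$$

The condition in (ii) holds, after enlarging $M$, whenever $c_1|p|^m-c_2\le H\le c_2(1+|p|^m)$ with $c_1,c_2>0$. The proof of the theorem uses a converse to (3.1), proved in the appendix.

**Lemma 3.7.** *Let $t\ge-T$ and $0<s\le(T-t)/4$. Under the hypotheses of Theorem 3.6(i),*

$$u(t+s,x)\le u(t,x)+C\Phi(s).$$

*Under those of Theorem 3.6(ii), the same holds with $Cs/(T-t)$ added on the right.*

*Proof of Theorem 3.6.* For $k\le N-14$, apply Lemma 3.7 with $t=t_{k-2}$ and $s=4\Delta$ to (3.4).

Let $k>N-14$. Then (ii) follows from the boundedness of $u$ and $w$. For (i), using the zero control until $T$ gives $u(t_k,x)\le U(x)+C\sqrt\Delta$. Conversely, every strategy at $(t_k,x)$ with finite cost satisfies

$$\mathbb EF(\tau,X_\tau)\ge\mathbb EU(X_\tau)-C\sqrt\Delta\ge U(x)-M\,\mathbb E\int_{t_k}^\tau|q_s|\,ds-C\sqrt\Delta.$$

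By (2.2), $u(t_k,x)\ge U(x)-C\sqrt\Delta$. The same two arguments apply to discrete strategies and give $|w_k-U|\le C\sqrt\Delta$. ∎

**Remark 3.8.** Under the Lipschitz assumptions of [11], the scheme (1.3) has maximum error at most $C\sqrt\Delta$, whether or not (1.4) holds. Indeed, replace the bridge in Proposition 3.3 and the last move in Proposition 3.4 by the zero control. The expected stopping cost then changes by at most $C\sqrt\Delta$, so both propositions hold with $\sqrt\Delta$ in place of $\Phi(\Delta)$. It remains to use that $u$ is $\frac12$-Hölder in time [11, Proposition 2.2] and, for $k=N-1$, the last argument of the preceding proof.

## 4 Optimality and thin obstacles

Throughout this section $d=n$, $\sigma=I$ and $b=0$.

### 4.1 Optimality of the condition and of the rate

**Theorem 4.1.** *Let $n\ge1$ and $H=h(|p|)$, with $h$ as in Assumption 2.1(ii). Condition (1.4) is not assumed. There is $c>0$, independent of $N$, with the following property. For each $N\ge2$ there are $\{0,1\}$-valued data $(f^1,U)$ and $(f^2,U)$, with the same functions $f(t_k,\cdot)$ and $f_k$ for all $k<N$, whose solutions satisfy*

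$$u^1-u^2\ge c\min\{1,\Phi(\Delta)\}\qquad\text{on }[0,T-\Delta]\times\mathbb R^n.$$

*Consequently, the supremum of the left side of (3.3) over Borel data bounded by $1$ is comparable to $\min\{1,\Phi(\Delta)\}$. It tends to zero if and only if (1.4) holds.*

The lower bound applies equally to any scheme that uses the obstacle only through $f(t_k,\cdot)$ and $f_k$.

*Proof.* Let $0<\varepsilon\le1$, $\beta=\varepsilon\sqrt\Delta$ and $\Gamma=\{x:x_1\in\beta\mathbb Z\}$. Put $U=\mathbf 1_{\Gamma^c}$ and $f^1=1$. Let $f^2(t,\cdot)=U$ for $t\ge T-2\Delta/3$, and $f^2=1$ at earlier times. The two obstacles have the same $f(t_k,\cdot)$ and $f_k$. Fix $t\le T-\Delta$ and $x$.

*Upper bound for $u^2$.* Use the zero control and stop at the first visit to $\Gamma$ during $[T-2\Delta/3,T-\Delta/3]$. The mean exit time of Brownian motion from an interval of length $\beta$ is at most $\beta^2/4$. So the probability of no visit is at most $\varepsilon^2$. In that event we may pay $1$ or, if $\Phi$ is finite, steer to a nearest point of $\Gamma$ at time $T$ by Lemma 3.1. Hence

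$$u^2(t,x)\le C\varepsilon^2\min\{1,\Phi(\Delta)\}.\tag{4.1}$$

*Lower bound for $u^1$.* Consider a strategy with $J\le1/4$. Then $\mathbb P(X_T\in\Gamma)\ge3/4$. For $0<r\le\beta^2$, write

$$X_T=Y_r-\int_{T-r}^Tq_s\,ds,\qquad Y_r=X_{T-r}+W_T-W_{T-r}.$$

Given $\mathcal F_{T-r}$, the first coordinate of $Y_r$ modulo $\beta$ has density at most $\beta^{-1}+(2\pi r)^{-1/2}\le2r^{-1/2}$. Thus $\operatorname{dist}(Y_r,\Gamma)\le\sqrt r/16$ with probability at most $1/4$. It follows that $\int_{T-r}^T|q|\ge\sqrt r/16$ with probability at least $1/2$. With $g(v)=\mathbb E|q_{T-v}|$ and $g_0(v)=v^{-1/2}/64$, this gives

$$\int_0^rg\ge\int_0^rg_0\qquad(0<r\le\beta^2).$$

We now use the Hardy–Littlewood–Pólya majorisation argument. For $z\ge0$, the set $\{v\in(0,\beta^2):g_0(v)>z\}$ is an interval $(0,r)$. Therefore

$$\int_0^{\beta^2}(g-z)^+\ge\int_0^r(g-z)\ge\int_0^r(g_0-z)=\int_0^{\beta^2}(g_0-z)^+.$$

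The function $\ell$ is an integral of the functions $(\cdot-z)^+$, $z\ge0$, against a positive measure. By Jensen's inequality and (2.3),

$$J\ge\int_0^{\beta^2}\ell(g)\ge\int_0^{\beta^2}\ell(g_0)=64^{-2}\Phi(64^2\beta^2)\ge64^{-2}\varepsilon\,\Phi(\Delta).$$

All other strategies cost more than $1/4$. Hence $u^1(t,x)\ge64^{-2}\varepsilon\min\{1,\Phi(\Delta)\}$. Comparing with (4.1) and fixing $\varepsilon$ small proves the first claim.

The scheme has the same output for both sets of data. So for one of them the left side of (3.3) is at least $\frac12cT\min\{1,\Phi(\Delta)\}$. The matching upper bound follows from Theorem 3.5 and the boundedness of $u$ and $w$. ∎

### 4.2 Time-independent obstacles

Let $H=|p|^m/m-1$, so that $L=1+|q|^{m'}/m'$ with $m'=m/(m-1)$. For a closed set $K$, the *target problem* has the data

$$U=0,\qquad f=T\,\mathbf 1_{K^c}.$$

The controller pays for time and effort until she reaches $K$ or the horizon.

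We use three classical facts.

- If $\int_0^T|q|^2<\infty$ almost surely, then the law of $X$ is absolutely continuous with respect to that of Brownian motion [17, Chapter 7].
- The irregular points of a closed set form a polar set [20, Chapter 2].
- A compact planar set of positive Hausdorff dimension is not polar [19, Chapters 4 and 8].

**Theorem 4.2.** *Let $n\ge2$ and $m>1$.*

*(i) For the target problem with $K$ a hyperplane, the scheme (1.2) gives $u_0^\Delta(x)=T>u(0,x)$ for all $x\notin K$ and all $N$.*

*(ii) Let $m>2$ and $K=\{0\}$. There are $c,\varepsilon>0$ such that, for small $\Delta$,*

$$u(t_k,x)-w_k(x)\ge c\,\Delta^{(m-2)/(2m-2)}\qquad\text{if }t_k\le T/2\text{ and }|x|=\varepsilon\sqrt\Delta.$$

*(iii) Let $m=2$. If $f=f(x)$ is bounded and lower semicontinuous, and $U\le f$ is bounded and continuous, then $w_0(x)\to u(0,x)$ for every $x$ as $\Delta\to0$. The convergence is not uniform over target problems.*

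*(iv) Let $m<2$. There is a closed Lebesgue-null set $K$ whose target problem satisfies $\lim_{\Delta\to0}w_0(x)=T>u(0,x)$ for all $x\notin K$.*

*Proof.* (i) The operator $\mathbf D_k$ ignores null sets, so by induction $u_k^\Delta=T-t_k$ outside $K$. On the other hand, Brownian motion hits $K$ before $T/2$ with positive probability, so $u(0,x)<T$.

(ii) Let $\alpha=2-m'=(m-2)/(m-1)$. Choose $0\le\psi\le2$, smooth away from $0$, equal to $|x|^\alpha$ for $|x|\le1$ and constant for $|x|\ge2$. Put $v=\kappa(T-t)\psi$.

Since $(\alpha-1)m=\alpha-2$, both $\operatorname{tr}\partial_{xx}\psi=\alpha(\alpha+n-2)|x|^{\alpha-2}$ and $|\partial_x\psi|^m$ are positive multiples of $|x|^{\alpha-2}$ on the punctured unit ball. For small $\kappa>0$ we therefore have $v\le F$ and

$$-\partial_tv-\tfrac12\operatorname{tr}\partial_{xx}v+|\partial_xv|^m/m\le1\qquad(x\ne0).$$

Given a strategy of finite cost, apply Itô's formula up to the earlier of $\tau$ and the hitting time of a small ball $\{|x|\le r\}$. Since $L,F\ge0$, this gives $v(t,x)\le J+\kappa Tr^\alpha$. Letting $r\to0$ yields $u\ge v$.

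Moving to the origin and stopping gives $w_k(x)\le\Delta+\Delta^{1-m'}|x|^{m'}$. At the stated points,

$$u(t_k,x)-w_k(x)\ge\big(\tfrac12\kappa T\varepsilon^\alpha-\varepsilon^{m'}\big)\Delta^{\alpha/2}-\Delta.$$

The bracket is positive for small $\varepsilon$, because $\alpha<m'$.

(iii) *The lower limit.* This is the usual weak convergence argument; cf. [9]. Take $\Delta$-optimal feedback strategies at $(0,x)$, driven by a Brownian motion $W$. Let $A^\Delta$ start from $0$ and have slope $a_j$ on $[t_j,t_{j+1})$, and let $\tau^\Delta=t_\nu$. Since $\mathbb E\int|\dot A^\Delta|^2\le C$, the laws of $(W,A^\Delta,\tau^\Delta)$ are tight. Along a subsequence realising $\liminf w_0(x)$, Skorokhod's representation gives an almost sure limit $(W,A,\tau)$, with uniform convergence of the paths.

The increments of $W$ after time $s$ are independent of $(W_{\cdot\wedge s},A_{\cdot\wedge s},\tau\wedge s)$, since this holds before the limit. The path $A$ is constant after $\tau$, and it has finite energy by lower semicontinuity. Hence $(\dot A,\tau)$ is a strategy for the right-continuous filtration generated by these processes. Moreover,

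$$(\theta,\eta_\nu)=(\theta,\ x-A_T^\Delta+W_{\tau^\Delta})\longrightarrow(\tau,X_\tau).$$

The function $F$ is lower semicontinuous because $U\le f$. Fatou's lemma now gives $u(0,x)\le\liminf w_0(x)$.

*The upper limit.* A last move of length $\sqrt\Delta$ now costs order one, so we wait until a shorter one is possible. Fix $\varepsilon>0$ and a strategy $(q,\tau)$ at $(0,x)$ with finite cost $J$. Let

$$\zeta_j=W_{t_{j+1}}-W_{t_j},\qquad a_0=0,\qquad\Delta a_j=\int_{t_{j-1}}^{t_j}q\quad(0<j<N).$$

Then $\sum_j\Delta|a_j|^2\le\int|q|^2$, and $\xi_j=X_{t_j}+\int_{t_{j-1}}^{t_j}q$ for $j\ge1$. Put

$$S=\{f\le\varepsilon\lceil f(X_\tau)/\varepsilon\rceil\}.$$

This set contains $X_\tau$, is known at time $\tau$, and belongs to a fixed countable family of closed sets.

On $\{\tau=0\}$, stop at once. Otherwise, let $\nu$ be the first $j<N$ such that $t_j\ge\tau+\Delta$ and $\operatorname{dist}(X_{t_j},S)\le\varepsilon\sqrt\Delta$, with $\nu=N$ if there is none. Set $\theta=t_\nu$. If $0<\nu<N$, then $\xi_\nu=X_{t_\nu}$, and we let the last move go to a nearest point of $S$. This adds at most $\varepsilon^2/2$ to the running cost, and the stopping cost is at most $f(X_\tau)+\varepsilon$. On $\{\tau=T\}$ we have $\nu=N$ and $\xi_N\to X_T$.

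We claim that $t_\nu\to\tau$ in probability on $\{0<\tau<T\}$. By the first two classical facts, $X_\tau$ is almost surely regular for $S$ on this event. After $\tau$ the process $X$ is a Brownian motion, so it visits $S$ infinitely often in every right neighbourhood of $\tau$. Define

$$\rho_0=\tau,\qquad\rho_i=\inf\{s\ge\rho_{i-1}+\Delta:X_s\in S\}.$$

For each fixed $i$, it follows that $\rho_i\to\tau$ as $\Delta\to0$.

The first grid time at or after $\rho_i$ precedes $\rho_{i+1}$. Given $\mathcal F_{\rho_i}$, the state at that time is within $\varepsilon\sqrt\Delta$ of $X_{\rho_i}\in S$ with probability at least $p_\varepsilon=\mathbb P(|W_1|\le\varepsilon)>0$. Therefore

$$\mathbb P\big(\tau>0,\ \rho_i+\Delta<t_\nu\big)\le(1-p_\varepsilon)^i.$$

Letting $\Delta\to0$ and then $i\to\infty$ proves the claim. Bounded convergence gives $\limsup w_0(x)\le J+\varepsilon+\varepsilon^2/2$, and hence $w_0(x)\to u(0,x)$.

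*Non-uniformity.* The set $K=\Delta\mathbb Z^n$ is polar, so $u(0,\cdot)=T$ outside $K$. However, $w_0\le(1+n/2)\Delta$ everywhere.

(iv) Fix $0<\gamma<2-m$. Let $K_0\subset\mathbb R^2$ be a self-similar Cantor set of dimension $\gamma$, and let $K=K_0\times\mathbb R^{n-2}$. The set $K_0$ is not polar, so Brownian motion hits $K$ before $T/2$ with positive probability. Thus $u(0,x)<T$.

Fix $x\notin K$; constants may now depend on $x$ and $K$. Never stopping gives $w_0(x)\le T$. Take a $\Delta$-optimal feedback strategy, so that $\mathbb E\sum_j\Delta|a_j|^{m'}\le C$. It pays at least $T$ outside the event $B=\{\nu<N,\ \eta_\nu\in K\}$. It therefore suffices to show that $\mathbb P(B)\to0$.

Choose $\vartheta$ with $1/(2-\gamma)<\vartheta<1/m$, and put $r=\Delta^\vartheta$. By Markov's inequality,

$$\mathbb P(\Delta|a_\nu|>r)\le C\Delta^{m'(1/m-\vartheta)}\to0.$$

Hence $\mathbb P(B)\le\mathbb P(D)+o(1)$, where $D$ is the event that $\operatorname{dist}(\xi_j,K)\le r$ for some $j\le N$.

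Let $\mathbb P_0$ be the law of the uncontrolled chain. The $r$-neighbourhood of $K_0$ has area at most $Cr^{2-\gamma}$. The planar heat kernel is bounded away from the diagonal, uniformly in time. So for small $\Delta$,

$$\mathbb P_0(D)\le CNr^{2-\gamma}\to0.$$

The relative entropy of the law of $(\xi_j)$ with respect to $\mathbb P_0$ is $\frac12\mathbb E\sum_j\Delta|a_j|^2$. It is bounded because $m'>2$. The variational formula for entropy [8, Section 1.4], applied to $\mathbf 1_D\log(1/\mathbb P_0(D))$, gives

$$\mathbb P(D)\le\frac{C+\log2}{\log(1/\mathbb P_0(D))}\to0.\qquad∎$$

## 5 Conclusion

The position of the obstacle in the splitting decides whether the scheme benefits from the coercivity of the Hamiltonian. Under (1.4), the scheme (1.3) has time-averaged error $O(\Phi(\Delta))$ for all bounded Borel data. For Brownian noise and radial Hamiltonians, neither the condition nor the rate can be improved. For Brownian noise in dimension at least two and power Hamiltonians, quadratic growth is the threshold for convergence on all target problems.

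Two questions remain open. The examples in Theorem 4.1 use a time-dependent obstacle and a rough terminal datum. For time-independent obstacles with Lipschitz terminal data, we have proved optimality only for power Hamiltonians and $n\ge2$, and the exact rate for general $h$ may depend on the dimension. It would also be of interest to extend Theorem 4.2(iii) to variable or degenerate diffusions.

## Appendix A. Proofs of Lemmas 2.2, 3.2 and 3.7

*Proof of Lemma 2.2.* We have $\Phi(1)=2\int_1^\infty\ell(z)z^{-3}\,dz$. The right derivative satisfies $\ell(z)\le z\ell'(z)\le\ell(2z)$, and likewise for $h$. By conjugacy, $\ell'(z)$ is the length of $\{r\ge0:h'(r)\le z\}$. Fubini's theorem gives

$$\int_1^\infty\frac{\ell'(z)}{z^2}\,dz=\int_0^\infty\frac{dr}{\max\{1,h'(r)\}}.$$

The left side is finite exactly when $\Phi$ is finite, and the right side exactly when (1.4) holds.

Since $\ell(z/\varepsilon)\ge\ell(z)/\varepsilon$,

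$$\Phi(\varepsilon^2s)=\varepsilon^2\int_0^s\ell(\varepsilon^{-1}r^{-1/2})\,dr\ge\varepsilon\Phi(s).$$

The integrand in (2.3) is nonincreasing in $r$, which gives the lower bound for the integral. The integral is at most $\Phi(s)$ if $\lambda\le1$, and it equals $\lambda^2\Phi(s/\lambda^2)\le\lambda^2\Phi(s)$ if $\lambda\ge1$. Finally, $\Phi(s)\ge\sqrt{s/T}\,\Phi(T)$ for $s\le T$, and $\Phi(T)>0$. ∎

*Proof of Lemma 3.2.* Let $V_j=\int_{I_j}|q|$. The sum $\Delta\sum_{i=k}^ja_i$ equals $\int_{s_k}^{s_{j+1}}q$ in case (a) and $\int_{s_k}^{s_j}q$ in case (b). By (3.2), for $s\in I_j$,

$$|X_s-\eta_j|\le V_j+|Z_s-\bar Z_s|+|\bar Z_s-\bar Z_{s_j}|.\tag{A.1}$$

The coefficients are bounded as well as Lipschitz. Their values at $(s,X_s)$ and $(t_j,\eta_j)$ therefore differ by at most

$$C\big(\sqrt\Delta+\min\{V_j,1\}+|Z_s-\bar Z_s|+|\bar Z_s-\bar Z_{s_j}|\big).$$

Put $e(s)=\mathbb E\sup_{r\le s}|Z_r-\bar Z_r|^2$, which is finite. Since $\min\{V_j,1\}^2\le V_j$, Doob's inequality gives

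$$e(s)\le C\int_{s_k}^se(r)\,dr+C\Delta\Big(1+\mathbb E\sum_jV_j\Big).$$

Gronwall's lemma yields the first estimate. The second follows from (A.1), together with $\xi_{j+1}-\eta_j=\bar Z_{s_{j+1}}-\bar Z_{s_j}$ and $\sum_j|\xi_j-\eta_j|\le\sum_jV_j$. ∎

*Proof of Lemma 3.7.* Take a nearly optimal strategy $(q,\tau)$ at $(t,x)$. In case (i), put $\lambda=1$ and $\rho=\tau\wedge(T-2s)$. In case (ii), put $\lambda=(T-t)/(T-t-2s)$ and $\rho=\tau$. In both cases $0\le\lambda-1\le4s/(T-t)\le1$, and the clock

$$\chi(r)=t+s+(r-t)/\lambda$$

satisfies $|\chi(r)-r|\le s$ on $[t,T]$.

Start from $(t+s,x)$. At time $\chi(r)$, use the $\sigma$-field $\mathcal F_r$, the Brownian motion $\lambda^{-1/2}W_r$ and the control $\lambda q_r$. The state $Y_r$ at time $\chi(r)$ solves

$$dY_r=\big(\lambda^{-1}b(\chi(r),Y_r)-q_r\big)\,dr+\lambda^{-1/2}\sigma(\chi(r),Y_r)\,dW_r.$$

The control cancels in $X-Y$, so Gronwall's lemma gives

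$$\mathbb E\sup_{t\le r\le T}|X_r-Y_r|^2\le C\big(s+(\lambda-1)^2(T-t)\big)\le Cs.$$

From time $\chi(\rho)$, steer to $X_\rho$ by Lemma 3.1 and stop at $\theta=\chi(\rho)+s\le T$. Using (2.1) for $L$, we obtain

$$u(t+s,x)\le\mathbb E\Big[\int_t^\rho\lambda^{-1}L(r,X_r,\lambda q_r)\,dr+F(\theta,X_\rho)\Big]+C\Phi(s).\tag{A.2}$$

*Case (i).* On $\{\rho=\tau\}$ we have $\theta=\tau+2s$, so $F(\theta,X_\rho)\le F(\tau,X_\tau)+M\sqrt{2s}$. On $\{\rho<\tau\}$ we have $\theta=T$ and

$$U(X_\rho)\le F(\tau,X_\tau)+M\sqrt{2s}+M|X_\tau-X_\rho|.$$

Since $\tau-\rho\le2s$, (2.2) gives

$$M\,\mathbb E|X_\tau-X_\rho|\le\mathbb E\int_\rho^\tau L(r,X_r,q_r)\,dr+C\sqrt s.$$

Hence the right side of (A.2) is at most $J+C\Phi(s)$.

*Case (ii).* Here $\tau\le\theta\le\tau+2s$, and $\theta=T$ exactly when $\tau=T$. By (3.5), $F(\theta,X_\tau)\le F(\tau,X_\tau)+M\sqrt{2s}$. Omitting the arguments $(r,X_r)$, convexity gives $L(\lambda q)\le(2-\lambda)L(q)+(\lambda-1)L(2q)$. Thus

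$$\lambda^{-1}L(\lambda q)\le L(q)+C(\lambda-1)\big(1+|L(q)|\big).$$

By (2.4), the right side of (A.2) is at most $J+C\Phi(s)+Cs/(T-t)$. ∎
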